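# Packing Dynamic Programs with Additional Budget Constraints: A Single-Exponential Scheme and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many packing problems are solved by dynamic programs (DPs). Armbruster, Grandoni, Tinguely, and Wiese showed that an exact polynomial-time packing DP on $n$ items yields a randomized PTAS in the presence of $M=O(\log n/\log\log n)$ additional cardinality constraints. The same holds for budget constraints under resource augmentation, or if each item uses an $O(\varepsilon^3/\log M)$ fraction of each budget. We determine how far these results can be improved.

For every exact packing DP, branching or not, we give a deterministic $(1+\varepsilon)$-approximation with $M$ cardinality constraints in time $(1/\varepsilon)^{O(M)}$ times a polynomial. This is a PTAS for $M=O(\log n)$. Unless FPT = W[1], the exponent is optimal up to a constant factor.

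For budget constraints, the same time suffices to reach the optimal profit under $(1+\varepsilon)$-resource augmentation. Without augmentation, there is a sharp threshold at relative item size $\ln(1+\varepsilon)/\ln M$ for large $M$. Our scheme applies if the items are smaller by any constant factor. If they may be larger by any constant factor, there is no efficient parameterized approximation scheme, even for Vector Knapsack, unless FPT = W[1]. Under the Parameterized Inapproximability Hypothesis, both lower bounds hold already for a fixed $\varepsilon$. No result relies on the Exponential-Time Hypothesis.

## 1 Introduction

An instance of a packing problem PACK consists of a set $I$ of $n$ items with profits $p(i)\in\mathbb N$ and a downward closed family $\mathcal F\subseteq 2^I$. One seeks a set $S\in\mathcal F$ of maximum total profit $p(S)$. Algorithms for such problems often rest on a *packing DP*, in which each state offers several choices, and each choice selects some items and passes to one or more child states. The DP is *unary* if each choice has one child, as in the textbook DP for Knapsack. The DPs for geometric problems typically branch, since they cut a region into several parts.

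Quotas and shared resources lead to additional global constraints. A *budget constraint* $h$ has the form $a_h(S):=\sum_{i\in S}a_{i,h}\le b_h$, with $a_{i,h}\in\mathbb N_0$ and $b_h\in\mathbb N$. It has *width at least $W$* if $a_{i,h}\le b_h/W$ for all $i$. It is a *cardinality constraint* if all $a_{i,h}\in\{0,1\}$. We write $\mathrm{PACK}^+_B$ and $\mathrm{PACK}^+_C$ for PACK with $M$ constraints of the respective kind, $\mathsf{OPT}^+$ for an optimal solution, and $\mathsf{opt}^+$ for its profit. Let $N$ be the total encoding length of the instance, the constraints, and the states and choices of the DP.

Armbruster, Grandoni, Tinguely, and Wiese [1] gave randomized $(1+\varepsilon)$-approximations for $\mathrm{PACK}^+_C$. Up to a factor $N^{O(1)}$, their running times are:

- $(\log(Mn)/\varepsilon)^{O(M)}$ for general DPs;
- $(\log M/\varepsilon)^{O(M)}$ for unary DPs;
- $(1/\varepsilon)^{O(M)}$ for unary DPs with *disjoint* constraints, where each item occurs in at most one constraint.

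They extended their algorithms to $\mathrm{PACK}^+_B$ under resource augmentation or for width $\Omega(\log M/\varepsilon^3)$. Assuming Gap-ETH, they ruled out a PTAS for $\omega(\log n)$ cardinality constraints and for $\omega(1)$ unrestricted budget constraints.

This leaves a gap in the number of constraints, and it does not identify the necessary width. Moreover, recent preprints announce a refutation of the Exponential-Time Hypothesis (ETH) [7, 16], and thus of Gap-ETH. We therefore ask:

*How many constraints can be added to an arbitrary packing DP, and how small do their coefficients have to be?*

### 1.1 Our Results

We first show that the best of the three running times above is attainable for all DPs and all cardinality constraints, without randomization.

**Theorem 1.1.** *Given an exact packing DP for* PACK *and $\varepsilon\in(0,1/2]$, a $(1+\varepsilon)$-approximation for $\mathrm{PACK}^+_C$ can be computed deterministically in time $(1/\varepsilon)^{O(M)}N^{O(1)}$.*

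This is polynomial whenever $M\log(1/\varepsilon)=O(\log n)$. Our next result shows that this range cannot be enlarged. Its second part uses the Parameterized Inapproximability Hypothesis (PIH), stated in Section 4. In the lower bounds, algorithms are deterministic, and the limits in $o(\cdot)$ and $\omega(\cdot)$ are assumed to have computable rates.

**Theorem 1.2.** *There is a packing problem with an exact unary packing DP of polynomial size for which the following holds. Let $M(n)$ and $\varepsilon(n)\in[1/n,1/2]$ be polynomial-time computable, with $M(n)\log(1/\varepsilon(n))=\omega(\log n)$. Consider instances with $n$ unit-profit items and at most $M(n)$ disjoint cardinality constraints. They admit no polynomial-time $(1+\varepsilon(n))$-approximation if either*

1. *$\varepsilon(n)=o(1)$ and* FPT ≠ W[1]*, or*
2. *PIH holds and $\varepsilon(n)\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on the constant in PIH.*

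In particular, for $M=\omega(\log n)$ there is no PTAS under PIH. Letting $\varepsilon(n)$ decrease slowly shows that there is no efficient PTAS unless FPT = W[1].

For budget constraints, we remove the loss in profit under resource augmentation and reduce the required width by a factor of order $1/\varepsilon^2$.

**Theorem 1.3.** *Given an exact packing DP for* PACK *and $\varepsilon\in(0,1/2]$, there are deterministic algorithms for $\mathrm{PACK}^+_B$ that compute*

1. *a set $S\in\mathcal F$ with $p(S)\ge\mathsf{opt}^+$ and $a_h(S)\le(1+\varepsilon)b_h$ for all $h$, in time $(1/\varepsilon)^{O(M)}N^{O(1)}$;*
2. *for any $\gamma\in(0,1]$, a feasible $(1+\varepsilon)$-approximation in time $(1/\varepsilon)^{O(M/\gamma)}N^{O(1)}$, provided that all constraints have width at least*
$$(1+\gamma)\,\frac{\ln(32M/\gamma)}{\ln(1+\varepsilon)}.$$

This width is optimal, including the leading constant, even if the running time may depend arbitrarily on $M$ and $\varepsilon$. The lower bound holds for Vector Knapsack, which is the case $\mathcal F=2^I$.

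**Theorem 1.4.** *Fix $\gamma\in(0,1)$ and $C\ge1$. Consider unit-profit Vector Knapsack with $M$ constraints, each of width at least*
$$(1-\gamma)\,\frac{\ln(CM)}{\ln(1+\varepsilon)}.$$
*Unless* FPT = W[1]*, no algorithm, given $\varepsilon\in(0,1/2]$ and such an instance, computes a $(1+\varepsilon)$-approximation in time $f(M,\varepsilon)N^{O(1)}$ for a computable $f$. Under PIH, this is impossible even for any one fixed rational $\varepsilon\in(0,1/2]$.*

### 1.2 Our Techniques

Our algorithms combine partial solutions bottom-up and keep a few representatives per subproblem. One can balance the recursion to depth $O(\log n)$ and keep one solution per cell of a grid of load vectors. However, a relative error $\delta$ per level then forces $\delta\approx\varepsilon/\log n$. Instead of refining the grid, we make the errors cancel.

*A barrier.* Scale all capacities to 1 and consider $\phi(z)=\sum_h\log\frac1{1-z_h}$. If $\phi$ is finite at a load vector, all constraints hold, so no union bound is needed. At the same time, $\phi$ measures how many bits are needed to resolve every coordinate at the scale of its own slack. We can therefore afford to let $\phi$ grow by $O(M)$.

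*Prices.* In the analysis, we replace the parts of an optimal solution by representatives, one at a time. A replacement has no first-order effect on $\phi$ if it preserves the inner product of the load with the current gradient. So we keep representatives for each vector in a family of *price vectors*.

*Few prices suffice.* There are too many gradients to try them all. We write the gradient as a sum of increments, one per ancestor of the current subproblem, and round deeper increments more finely. A deep subproblem carries little load, so its increment rounds to zero in most coordinates. The rounded sum has a description of $O(\phi+M)$ bits, regardless of the depth. Each rounding error is shared by an entire subtree, over which its effect telescopes.

*Hardness for small items.* We add to each constraint of a hard instance a counting constraint with a large budget. This makes all coefficients relatively small, but enforces the original constraint only when the counting constraint is exhausted. We construct about $(1+\varepsilon)^W$ counting constraints of budget $W$ such that every near-optimal solution exhausts one of them.

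### 1.3 Applications

Theorem 1.1 can replace the meta-algorithm in the black-box argument of [1, Section 1.3]. That argument then preserves approximation ratios up to a factor $1+\varepsilon$ with $O(\log n)$ arbitrary cardinality constraints. The problems treated there include Knapsack, Maximum Independent Set of Rectangles, and weighted 2D-Knapsack.

### 1.4 Other related work

Bamas, Li, and Rohwedder [2] add polynomially many packing constraints to DPs, violating them by a factor $n^{\varepsilon}\operatorname{polylog}n$ in polynomial time. For Vector Knapsack with slack, Bringmann, Kulik, and Węgrzycki [5] obtain time $n(\log n/\varepsilon)^{O(M)}$. Brinkop et al. [6] treat general integer programs under resource augmentation, in time doubly exponential in $M$. For packing integer programs, randomized rounding gives a $(1+\varepsilon)$-approximation at width $\Omega(\log M/\varepsilon^2)$ [17, 19].

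Several of our ingredients are classical. Balancing by trees with a hole goes back to [4, 21], and a similar decomposition is applied to DPs in [2]. Geometric rounding on shallow decompositions appears in [13], and pruning to representatives in [10, 22]. Our analysis borrows the ideas of barrier potentials [3] and chaining [20], and it avoids a union bound in the spirit of [18].

Our reductions encode an equality by two opposite inequalities, as in [8, 12], and pad with dummy items, as in [1]. Molter [15] recovers other ETH-based lower bounds from FPT ≠ W[1].

## 2 Formalization of Packing Dynamic Programs

We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. Following [1], a packing DP has an acyclic set of states with a root $r$. Base states have value 0. Every other state has a nonempty set of choices, each consisting of an item set and a list of child states. The value of such a state is the maximum, over its choices, of the profit of the items plus the values of the children. States and choices do not depend on the profits. The DP is *exact* if, for all profits, the value of $r$ is $\max_{S\in\mathcal F}p(S)$.

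A *derivation* from a state $s$ is a tree obtained by making a choice at $s$ and continuing independently at each child.

**Lemma 2.1.** *In polynomial time, an exact packing DP can be converted into an acyclic system of rules of the forms $s\to s_1s_2$, $s\to\{i\}$, and $s\to\emptyset$ such that:*

*(P1) no derivation from $r$ selects an item twice, and the sets selected by these derivations are exactly the members of $\mathcal F$;*

*(P2) every state is reachable from $r$ and has a derivation that selects nothing.*

*Proof.* The value of $r$ in the given DP is the largest profit of a derivation, counting items with multiplicity. By scaling and continuity, exactness extends to all nonnegative real profits. Giving profit 1 to a single item and 0 to the others shows that no derivation repeats it. Using the indicator vector of a set $S$ shows that some derivation selects a superset of $S$ if and only if $S\in\mathcal F$.

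For each item $i$, introduce a state with the two rules $\to\{i\}$ and $\to\emptyset$. In every choice, replace the items by these states as additional children. Give base states the rule $\to\emptyset$. Pad lists of length one with a base state, and break longer lists into binary rules using new states. Finally, delete unreachable states. ∎

From now on we use this normal form. A *piece of type $(s,\bot)$* is a derivation from $s$. A *piece of type $(s,s')$* is a derivation from $s$ in which exactly one leaf, the *hole*, is left unexpanded and has state $s'$. A piece may consist of the hole alone.

We consider only the types $q$ for which a piece exists, which is a reachability condition. Let $\mathcal F_q$ be the family of sets selected by pieces of type $q$. By (P2), every piece extends to a derivation from $r$, so it repeats no item. Also, $\mathcal F_{(r,\bot)}=\mathcal F$.

The family $A(q)\subseteq\mathcal F_q$ of *atoms* consists of $\emptyset$ and, if $q=(s,\bot)$, all sets $\{i\}$ for which $s\to\{i\}$ is a rule.

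A *split* of a type $(s,s')$, where possibly $s'=\bot$, is a triple of types
$$(s,u),\qquad(u_1,\bot),\qquad(u_2,s')$$
such that $u\to u_1u_2$ or $u\to u_2u_1$ is a rule. Three pieces of these types can be glued at $u$. Hence, if $(q_1,q_2,q_3)$ is a split of $q$, any three sets from $\mathcal F_{q_1},\mathcal F_{q_2},\mathcal F_{q_3}$ are disjoint and their union lies in $\mathcal F_q$. There are $N^{O(1)}$ types and splits.

**Lemma 2.2.** *Let each item have a mass $w(i)>0$, and let $S\in\mathcal F$ satisfy $w(S)\le M$. There is a finite ternary tree whose nodes $v$ carry types $q_v$ and sets $S_v$ such that:*

1. *the root carries $(r,\bot)$ and $S$, and each leaf $v$ has $S_v\in A(q_v)$;*
2. *the children of an inner node $v$ carry a split of $q_v$ and a partition of $S_v$;*
3. *each inner node $v$ at depth $j$ has $0<w(S_v)\le M2^{-j/2}$.*

*Proof.* Start with a derivation of $S$ and cut it recursively. Stop at pieces that select nothing or consist of a single vertex. Any other piece, say of mass $w$, is cut at a vertex $u$ into the part above $u$ and the two subtrees below $u$.

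If the piece has no hole, let $u$ be a lowest vertex with two children whose subtree has mass more than $w/2$. Each resulting piece has mass at most $w/2$ or is a single vertex.

If the piece has a hole, all of its mass lies in the subtrees hanging off the path from the root to the hole. Let $u$ be the first vertex on this path at which their cumulative mass exceeds $w/2$. The two resulting pieces with holes have mass at most $w/2$, and the third piece has no hole.

By induction, a piece at depth $j$ has mass at most $M2^{-(j+1)/2}$ if it has a hole. Otherwise, it is a single vertex or has mass at most $M2^{-j/2}$. The process terminates because all items have positive mass. ∎

## 3 Algorithm for General DPs

Theorems 1.1 and 1.3 follow from a single statement. Given capacities $\hat b_h>0$, define
$$\Phi(S)=\sum_{h=1}^M\log\frac{\hat b_h}{\hat b_h-a_h(S)}$$
if $a_h(S)<\hat b_h$ for all $h$, and $\Phi(S)=\infty$ otherwise.

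**Theorem 3.1.** *Given an exact packing DP, rational capacities $\hat b_h$ (counted in $N$), and $K\in\mathbb N$, one can deterministically compute in time $2^{O(K+M)}N^{O(1)}$ a set $S\in\mathcal F$ with $a_h(S)<\hat b_h$ for all $h$ and*
$$p(S)\ge\max\{p(S^*):S^*\in\mathcal F,\ \Phi(S^*)\le K\}.$$

Fix a set $S^*$ attaining the maximum, and put $\kappa=2^{-K}/(2n)$. Let $x_h(i)$ be the smallest multiple of $\kappa$ strictly larger than $a_{i,h}/\hat b_h$. The *load* of a set $X$ is the vector $x(X)=\sum_{i\in X}x(i)$, and its *mass* is $w(X)=\|x(X)\|_1$. Every item has mass at least $\kappa$.

For $z\in[0,1)^M$, let $\phi(z)=\sum_h\log\frac1{1-z_h}$. Each relative slack $1-a_h(S^*)/\hat b_h$ is at least $2^{-K}$, so the rounding uses at most half of it. Therefore
$$x(S^*)\in[0,1)^M,\qquad w(S^*)\le M,\qquad \phi(x(S^*))\le K+M.\tag{3.1}$$
It suffices to find $S\in\mathcal F$ with $x(S)\in[0,1)^M$ and $p(S)\ge p(S^*)$.

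### 3.1 A Slow DP without Pruning

Let $L=O(K+\log(2nM))$ be the least integer with $M2^{-L/2}<\kappa$. We compute tables $R_j(q)\subseteq\mathcal F_q$ for $j=L,\dots,0$, starting with $R_L(q)=A(q)$.

For $j<L$, a *candidate* for $(j,q)$ is a set $X_1\cup X_2\cup X_3$ of mass at most $M2^{-j/2}$, where $(q_1,q_2,q_3)$ is a split of $q$ and $X_i\in R_{j+1}(q_i)$ for $i=1,2,3$. If $R_j(q)$ contained all atoms and all candidates, Lemma 2.2 would give $S^*\in R_0(r,\bot)$. These tables can be exponentially large in $n$, so we prune them.

### 3.2 A Fast DP with Signatures

Put
$$B=K+60M,\qquad\theta_j=2^{-\lceil j/8\rceil},\qquad\text{so that }\sum_{j\ge0}\theta_j=9.$$
A *test* is a pair $(k,\lambda)$ of vectors with the following properties.

- The *precision vector* $k\in\mathbb N^M$ satisfies $\sum_hk_h\le2B$.
- For the *price vector* $\lambda$, there is $m\in\mathbb N^M$ with $\sum_hm_h\le34B$ such that $\lambda_h\in2^{-m_h}\mathbb Z$ and $|\lambda_h|\le2^{m_h}$ for all $h$.

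The *signature* of a candidate $X$ for $(j,q)$ under this test is
$$\left(w(X),\ \ \langle\lambda,x(X)\rangle,\ \ \Big(\big\lfloor 4^{k_h}x_h(X)/\theta_j\big\rfloor\Big)_{h\in[M]}\right).$$

**The algorithm.** For $j<L$, the table $R_j(q)$ consists of $A(q)$ and, for each test and each signature occurring under it, one most profitable candidate with that signature. We return a most profitable set in $R_0(r,\bot)$ whose load lies in $[0,1)^M$.

**Lemma 3.2.** *The algorithm runs in time $2^{O(K+M)}N^{O(1)}$.*

*Proof.* There are $2^{O(B)}$ choices of $k$ and $m$. For each $m$, there are $\prod_h(2\cdot4^{m_h}+1)=2^{O(B)}$ price vectors. So the tests can be enumerated in time $2^{O(B)}$.

Fix a test. The mass of a candidate takes at most $M/\kappa+1$ values. The inner product is a multiple of $2^{-34B}\kappa$ of absolute value at most $2^{34B}M$.

The last component is determined by the integers $\lfloor x_h(X)/\theta_j\rfloor$ and one residue modulo $4^{k_h}$ for each $h$. These integers are nonnegative and sum to at most $M2^{-j/2}/\theta_j\le2M$. Hence the last component takes at most $2^{3M}4^{2B}$ values.

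It follows that each table has size $2^{O(B)}n^2$. Enumerating all splits and all triples of entries gives the claimed time. ∎

### 3.3 Analysis of the Fast DP

Take the tree of Lemma 2.2 for $S^*$. Write $d(v)$ for the depth of a node $v$, and $w_v=w(S_v)$. Nodes of equal depth carry disjoint sets, so
$$\sum_{v\text{ inner}}\theta_{d(v)}\,w_v\le9M.\tag{3.2}$$

List the inner nodes in post-order as $v_1,\dots,v_{\bar t}$. For an inner node $v$, the inner nodes of its subtree are the $v_t$ with $t$ in an interval, which we denote by $(\alpha(v),\beta(v)]$.

We construct sets $X_v\in R_{d(v)}(q_v)$ with $w(X_v)=w_v$ and $p(X_v)\ge p(S_v)$. For leaves, let $X_v=S_v$. In *step* $t$, let $Y_t$ be the union of the sets constructed for the children of $v_t$. By Lemma 2.2, we have $d(v_t)<L$, and $Y_t$ is a candidate for $(d(v_t),q_{v_t})$. We choose a test, as described below, and let $X_{v_t}$ be the candidate stored for this test and the signature of $Y_t$. This preserves the mass and does not decrease the profit.

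We track the total load by
$$z_0=x(S^*),\qquad e_t=x(X_{v_t})-x(Y_t),\qquad z_t=z_{t-1}+e_t.$$

**Lemma 3.3.** *All $z_t$ are nonnegative, and $z_{\bar t}$ is the load of the set constructed at the root. For each inner node $v$ and all $t,t'\in[\alpha(v),\beta(v)]$, we have $\|z_t-z_{t'}\|_1\le2w_v$.*

*Proof.* Consider the topmost nodes $u$ in the subtree of $v$ for which $X_u$ is defined after step $t$. By induction on $t$, their loads $x(X_u)$ sum to $x(S_v)+z_t-z_{\alpha(v)}$. This vector is nonnegative and has norm $w_v$, which gives the inequality. Taking $v$ to be the root gives the other claims. ∎

**Choice of the test.** We maintain the invariant
$$z_t\in[0,1)^M\quad\text{and}\quad\phi(z_t)\le B.\tag{3.3}$$
It holds for $t=0$ by (3.1). Whenever it holds, define the vector $g_t$ by $g_{t,h}=1/(1-z_{t,h})\ge1$.

Suppose that (3.3) holds at all times before $t$. Let $j=d(v_t)$, and let $v^0,\dots,v^j=v_t$ be the path from the root. Put $t_i=\alpha(v^i)$ for $0\le i\le j$, and $t_{j+1}=t-1$. Note that $t_0=0$. Define
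$$\Delta_0=g_0,\qquad\Delta_i=g_{t_i}-g_{t_{i-1}}\quad(1\le i\le j+1).$$
These vectors sum to $g_{t-1}$. Let $\widetilde\Delta_i$ be obtained from $\Delta_i$ by rounding each coordinate *toward zero* to a multiple of $\theta_i$. In step $t$ we use
$$k_h=\lceil\log g_{t-1,h}\rceil+1,\qquad\lambda_t=\sum_{i=0}^{j+1}\widetilde\Delta_i.$$

**Lemma 3.4.** *If (3.3) holds at all times before $t$, then $(k,\lambda_t)$ is a test.*

*Proof.* First, $\sum_hk_h\le\phi(z_{t-1})+2M\le2B$.

Call a coordinate $h$ *active at level* $i\in\{0,\dots,j+1\}$ if $|z_{t_i,h}-z_{t-1,h}|>2^{-i/4}$. No coordinate is active at level $j+1$. For $i\le j$, Lemma 3.3 applied to $v^i$ gives $\|z_{t_i}-z_{t-1}\|_1\le2M2^{-i/2}$. So at most $2M2^{-i/4}$ coordinates are active at level $i$.

Let $J_h$ be one more than the largest level at which $h$ is active, or 0 if there is none. Then
$$\sum_hJ_h\le2M\sum_{i\ge0}(i+1)2^{-i/4}\le80M.$$
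Set $m_h=J_h+16k_h+17$. We obtain $\sum_hm_h\le97M+32B\le34B$.

We claim that $\widetilde\Delta_{i,h}=0$ whenever $m_h<i\le j+1$. For such $i$, the coordinate $h$ is inactive at levels $i-1$ and $i$. Thus both $z_{t_{i-1},h}$ and $z_{t_i,h}$ differ from $z_{t-1,h}$ by at most
$$2^{-(i-1)/4}\le2^{-k_h}\le\tfrac12(1-z_{t-1,h}).$$
Consequently, $g_{t_{i-1},h}$ and $g_{t_i,h}$ are at most $2g_{t-1,h}\le2^{k_h}$. Since $i-1>16k_h+16$, we get
$$|\Delta_{i,h}|=g_{t_i,h}\,g_{t_{i-1},h}\,|z_{t_i,h}-z_{t_{i-1},h}|\le2^{2k_h+1-(i-1)/4}<2^{-1-(i-1)/8}\le\theta_i.$$
This proves the claim.

All remaining terms of $\lambda_{t,h}$ are multiples of $2^{-m_h}$. Finally, $|\lambda_{t,h}|\le g_{t-1,h}+9\le2^{m_h}$. ∎

**Lemma 3.5.** *If (3.3) holds at all times before $t$, then it holds at time $t$.*

*Proof.* Consider a step $\tau\le t$. Since $X_{v_\tau}$ and $Y_\tau$ have the same signature,
$$\langle\lambda_\tau,e_\tau\rangle=0\qquad\text{and}\qquad|e_{\tau,h}|\le\frac{\theta_{d(v_\tau)}}{4g_{\tau-1,h}^2}\quad\text{for all }h.\tag{3.4}$$
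In particular, $|g_{\tau-1,h}e_{\tau,h}|\le1/4$. As $1-z_{\tau,h}=(1-z_{\tau-1,h})(1-g_{\tau-1,h}e_{\tau,h})$, we get $z_t\in[0,1)^M$. The inequality $-\ln(1-y)\le y+y^2$ for $|y|\le1/4$ gives
$$\ln2\cdot\big(\phi(z_t)-\phi(z_0)\big)\le\sum_{\tau\le t}\langle g_{\tau-1},e_\tau\rangle+\sum_{\tau\le t}\sum_h(g_{\tau-1,h}e_{\tau,h})^2.$$

*The quadratic terms.* Lemma 3.3 gives $\|e_\tau\|_1\le2w_{v_\tau}$. By (3.4) and (3.2), the second sum is at most
$$\sum_{\tau\le t}\tfrac14\theta_{d(v_\tau)}\|e_\tau\|_1\le4.5M.$$

*The linear terms.* In the definition of the price vector, $\Delta_i$ for $i\le j$ depends only on the ancestor $v^i$, and not on which step in its subtree is being performed. Denote its rounding error $\Delta_i-\widetilde\Delta_i$ by $\rho(v^i)$. Denote the rounding error of the last term in step $\tau$ by $\rho'_\tau$. Then
$$g_{\tau-1}-\lambda_\tau=\rho'_\tau+\sum_{v:\ \alpha(v)<\tau\le\beta(v)}\rho(v),$$
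where $\|\rho(v)\|_\infty\le\theta_{d(v)}$ and $\|\rho'_\tau\|_\infty\le\theta_{d(v_\tau)}$. Using $\langle\lambda_\tau,e_\tau\rangle=0$ and exchanging the order of summation yields
$$\sum_{\tau\le t}\langle g_{\tau-1},e_\tau\rangle=\sum_{\tau\le t}\langle\rho'_\tau,e_\tau\rangle+\sum_{v:\ \alpha(v)<t}\big\langle\rho(v),\,z_{\min\{t,\beta(v)\}}-z_{\alpha(v)}\big\rangle.$$
By Lemma 3.3 and (3.2), each sum on the right is at most $18M$.

Altogether, $\phi(z_t)\le K+M+40.5M/\ln2\le B$. ∎

*Proof of Theorem 3.1.* By Lemmas 3.4 and 3.5, all steps can be performed and (3.3) holds throughout. The set constructed at the root lies in $R_0(r,\bot)\subseteq\mathcal F$, has profit at least $p(S^*)$, and has load in $[0,1)^M$. Lemma 3.2 bounds the running time. ∎

### 3.4 Creating Slack

As in [1], we create slack by deleting random items from the optimum. We do this only in the analysis. Since Theorem 3.1 charges only the logarithm of each slack, a few constraints may remain almost tight.

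**Lemma 3.6.** *Let $Q$ be obtained from $\mathsf{OPT}^+$ by deleting each item independently with probability $\delta\in(0,1/2]$. For a constraint $h$ of width at least $W\ge1$, put*
$$Z_h=W\Big(1-\frac{a_h(Q)}{b_h}\Big),\qquad\psi_h=\log\frac{W+1/W}{Z_h+1/W}\ge0.$$
*Then $\Pr[Z_h\le1/W]\le4(1-\delta)^W$ and $\mathbb E[\psi_h]\le11\log(1/\delta)$.*

*Proof.* Let $\xi_i$ indicate that $i\in\mathsf{OPT}^+$ is deleted, and let $y_i=Wa_{i,h}/b_h\in[0,1]$. Then $Z_h=y_0+\sum_iy_i\xi_i$, where $y_0=W-\sum_iy_i\ge0$.

For $\tau\ge0$, put $\mu=1-\delta+\delta e^{-\tau}$. Jensen's inequality gives $\mathbb E[e^{-\tau y_i\xi_i}]\le\mu^{y_i}$. Also, $e^{-\tau y_0}\le\mu^{y_0}$. Hence $\mathbb E[e^{-\tau Z_h}]\le\mu^W$.

Markov's inequality with $\tau=W$ gives
$$\Pr[Z_h\le1/W]\le e\,(1-\delta)^W(1+e^{-W})^W\le e^{1+1/e}(1-\delta)^W\le4(1-\delta)^W.$$

With $\tau=1$, it gives $\Pr[Z_h\le\delta W/2]\le e^{-\delta W/8}$. Outside this event, $\psi_h\le\log(2/\delta)$. In all cases,
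$$\psi_h\le\log(W^2+1)\le1+2\log(1/\delta)+2\delta W.$$
Since $ye^{-y/8}\le3$ for all $y\ge0$, we conclude that $\mathbb E[\psi_h]\le3\log(1/\delta)+8\le11\log(1/\delta)$. ∎

*Proof of Theorem 1.1.* Let $\hat b_h=b_h+1/b_h$. By integrality, $a_h(S)<\hat b_h$ implies $a_h(S)\le b_h$. Apply Lemma 3.6 with $\delta=\varepsilon/6$, using $W=b_h$ for constraint $h$. Then $\Phi(Q)=\sum_h\psi_h$.

By Markov's inequality, each of the events $\Phi(Q)>33M\log(1/\delta)$ and $p(\mathsf{OPT}^+\setminus Q)>3\delta\,\mathsf{opt}^+$ has probability at most $1/3$. Some $Q\in\mathcal F$ avoids both, and its profit is at least $(1-\varepsilon/2)\mathsf{opt}^+\ge\mathsf{opt}^+/(1+\varepsilon)$. Apply Theorem 3.1 with $K=\lceil33M\log(6/\varepsilon)\rceil$. ∎

*Proof of Theorem 1.3.* For (1), let $\hat b_h=(1+\varepsilon)b_h$. Then $\Phi(\mathsf{OPT}^+)\le M\log(1+1/\varepsilon)$, and Theorem 3.1 applies.

For (2), let $\hat b_h=b_h$, let $W$ be the stated bound on the width, and put $\delta=(1-\gamma/4)\varepsilon/(1+\varepsilon)\in[\varepsilon/2,1/3]$. Since $\varepsilon\le2\ln(1+\varepsilon)$,
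$$-\ln(1-\delta)=\ln(1+\varepsilon)-\ln(1+\gamma\varepsilon/4)\ge(1-\gamma/2)\ln(1+\varepsilon)\ge\frac{\ln(1+\varepsilon)}{1+\gamma}.$$
Thus $(1-\delta)^W\le\gamma/(32M)$.

Let $\mathcal E$ be the event that $Z_h>1/W$ for all $h$ and that $\sum_h\psi_h\le(88/\gamma)M\log(1/\delta)$. By Lemma 3.6, each of these two conditions fails with probability at most $\gamma/8$. On $\mathcal E$,
$$\Phi(Q)=\sum_h\log\frac W{Z_h}\le M+\sum_h\psi_h=O\Big(\frac M\gamma\log\frac1\varepsilon\Big).$$
Conditioned on $\mathcal E$, the expected deleted profit is at most $\delta\,\mathsf{opt}^+/(1-\gamma/4)=\frac{\varepsilon}{1+\varepsilon}\mathsf{opt}^+$. So some outcome in $\mathcal E$ has $p(Q)\ge\mathsf{opt}^+/(1+\varepsilon)$, and Theorem 3.1 applies. ∎

## 4 Hardness of approximation

We reduce from constraint satisfaction problems (CSPs). A CSP $\Gamma$ has variables over an alphabet $\Sigma$ and $m$ *clauses*. Each clause is given by a nonempty list of satisfying assignments to its variables. In a 2-CSP, each clause has two distinct variables. The parameter $k$ is the number of variables plus $m$. We write $\mathrm{val}(\Gamma)$ for the largest fraction of clauses that one assignment satisfies. *FPT time* means $f(k)|\Gamma|^{O(1)}$ for a computable $f$.

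Satisfiability of 2-CSPs is W[1]-hard, since it includes Clique [9]. An unsatisfiable instance has value at most $1-1/k$. PIH, introduced in [14], asserts hardness with a constant gap. We use the following form.

*Conjecture* 4.1 (PIH). There is $\eta>0$ such that 2-CSPs of value 1 cannot be distinguished in FPT time from those of value at most $1-\eta$.

PIH follows from ETH [11], but a failure of ETH is not known to refute it.

### 4.1 The Number of Constraints

*Proof of Theorem 1.2.* In our packing problem, the input contains disjoint sets of items called *bundles*, which are partitioned into *groups*. A feasible set uses items from at most one bundle of each group, and no item outside the bundles. An exact unary DP goes through the groups and chooses one bundle in each.

Let $\Gamma$ be a 2-CSP of value either 1 or at most $1-\eta$. Here $\eta=1/k$ in case (1). In case (2), $\eta$ is the constant of PIH and $\varepsilon_0=(\eta/32)^2$. By our assumptions, we can compute $n_0(k)$ such that all $n\ge n_0(k)$ satisfy
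$$\varepsilon(n)\le(\eta/32)^2,\qquad M(n)\ge\frac{36k\log n}{\log(1/\varepsilon(n))},\qquad36k\,n^{3/4}\log n\le n.$$
Put $n=\max\{n_0(k),|\Sigma|^8\}$, $\varepsilon=\varepsilon(n)$, and
$$D=\lfloor\varepsilon^{-1/2}\rfloor\le\sqrt n,\qquad\ell=\Big\lceil\frac{4\log n}{\log(D+1)}\Big\rceil\le\frac{9\log n}{\log(1/\varepsilon)}.$$

A Hamming ball of radius $\ell/8$ in $\{0,\dots,D\}^\ell$ has at most $2^{0.55\ell}(D+1)^{\ell/8}\le(D+1)^{3\ell/4}$ points, and $(D+1)^{\ell/4}\ge n$. So a greedy search finds, in time $n^{O(1)}$, a code $E:\Sigma\to\{0,\dots,D\}^\ell$ with minimum distance at least $\ell/8$.

Each variable gets a group with one bundle per value. Each clause gets a group with one bundle per satisfying assignment. For every clause $c$, variable $y$ of $c$, and position $i\in[\ell]$, we create two cardinality constraints with budget $D$, on new items:

- the bundle of $y$ for value $\sigma$ receives $E(\sigma)_i$ items in the first constraint and $D-E(\sigma)_i$ in the second;
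- each bundle of $c$ that assigns $\sigma'$ to $y$ receives $D-E(\sigma')_i$ items in the first constraint and $E(\sigma')_i$ in the second.

This gives $4m\ell\le M(n)$ disjoint constraints and at most $4m\ell D|\Sigma|^2\le n$ items. We pad to exactly $n$ items with items outside the bundles.

If $\Gamma$ is satisfiable, the corresponding bundles fill every budget exactly, so $\mathsf{opt}^+=4m\ell D$.

Otherwise, take any feasible set, and choose one bundle per group so that the chosen bundles contain it. The variable bundles define an assignment that violates at least $\eta m$ clauses. The bundle of each violated clause disagrees with this assignment on some variable. The two codewords differ in at least $\ell/8$ positions. At each such position, the chosen bundles have fewer than $D$ items in one of the two constraints. Since $\varepsilon D\le\sqrt\varepsilon\le\eta/32$, we get
$$\mathsf{opt}^+\le4m\ell D\Big(1-\frac\eta{32D}\Big)\le4m\ell D(1-\varepsilon)<\frac{4m\ell D}{1+\varepsilon}.$$
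A polynomial-time $(1+\varepsilon(n))$-approximation would therefore distinguish the two cases in FPT time. ∎

### 4.2 The Size of the Coefficients

We first construct the counting constraints. For 0/1 vectors, the following lemma is the usual random construction of a Turán system. A convexity argument extends it to all nonnegative integer vectors. We write $\nu(R)=\sum_{j\in R}\nu_j$.

**Lemma 4.2.** *Let $\varepsilon\in(0,1/2]$, let $W\ge3$ and $T\ge W^2$ be integers, and put $U=\lceil T/(1+\varepsilon)\rceil$. There is a family $\mathcal R$ of at most $17T^2(1+\varepsilon)^W$ subsets of $[T]$, each of size $W$, such that every $\nu\in\mathbb N_0^T$ with $\nu([T])=U$ satisfies $\nu(R)\ge W$ for some $R\in\mathcal R$.*

*Proof.* Let $R$ be a uniformly random $W$-subset of $[T]$, and define
$$F(\nu)=\mathbb E\big[\max\{0,\nu(R)-W+1\}\big].$$
This function is convex and invariant under permutations of the coordinates.

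Suppose that $\nu([T])=U$ and $\nu$ is not a 0/1 vector. Since $U\le T$, there are coordinates with $\nu_j\ge2$ and $\nu_{j'}=0$. Moving one unit from $j$ to $j'$ gives a convex combination of $\nu$ and the vector with these two coordinates swapped. So this move does not increase $F$. Repeating it leads to a 0/1 vector with $U$ ones, and hence
$$F(\nu)\ge\frac{\binom UW}{\binom TW}\ge\Big(\frac{U-W}T\Big)^W\ge(1+\varepsilon)^{-W}\Big(1-\frac3{2W}\Big)^W\ge\frac{(1+\varepsilon)^{-W}}8.$$

The random variable defining $F(\nu)$ is at most $T$ and vanishes unless $\nu(R)\ge W$. Therefore $\Pr[\nu(R)\ge W]\ge(1+\varepsilon)^{-W}/(8T)$.

Now sample $\lceil16T^2(1+\varepsilon)^W\rceil$ sets independently. They all fail for a given $\nu$ with probability at most $e^{-2T}$. There are at most $4^T<e^{2T}$ vectors $\nu$, so some sample works for all of them. ∎

**Lemma 4.3.** *Fix $\gamma\in(0,1)$ and $C\ge1$. There is a computable $f$ with the following property. Given a CSP $\Gamma$ and a rational $\varepsilon\in(0,1/2]$, one can construct in time $f(k,\varepsilon)|\Gamma|^{O(1)}$ an integer $T$ and a unit-profit Vector Knapsack instance such that:*

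1. *it has $M\le f(k,\varepsilon)$ constraints, each of width at least $(1-\gamma)\ln(CM)/\ln(1+\varepsilon)$;*
2. *if $\mathrm{val}(\Gamma)=1$, then $\mathsf{opt}^+\ge T$;*
3. *if $\mathrm{val}(\Gamma)<1/(1+\varepsilon)$, then $\mathsf{opt}^+<T/(1+\varepsilon)$.*

*Proof.* Let $W\ge3$ be an integer to be chosen below. Make $W^2$ copies of every clause, and call the $T=mW^2$ copies *slots*. Each slot has one item per satisfying assignment of its clause. For a set $S$ of items, let $\nu_S\in\mathbb N_0^T$ count its items in each slot.

Identify $\Sigma$ with the numbers $0,1/|\Sigma|,\dots,(|\Sigma|-1)/|\Sigma|$. We define *basic inequalities* $c(S)\le1$, with coefficients in $[0,1]$, of two kinds.

- For each slot, at most one of its items is selected.
- For each ordered pair $(j,j')$ of distinct slots and each variable $y$ that they share, there is one inequality. An item of $j$ that assigns $\sigma$ to $y$ has coefficient $\sigma$. An item of $j'$ that assigns $\sigma'$ to $y$ has coefficient $1-\sigma'$. All other coefficients are 0.

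There are at most $kT^2$ basic inequalities. If $S$ satisfies all of them, its items lie in distinct slots and agree on shared variables. In that case $|S|\le\mathrm{val}(\Gamma)\,T$.

Find a family $\mathcal R$ as in Lemma 4.2 by exhaustive search. For each $R\in\mathcal R$ and each basic inequality, our instance has the constraint
$$\nu_S(R)+\frac{c(S)}W\le W+\frac1W.\tag{4.1}$$
It has no other constraints. Multiplying by $W|\Sigma|$ makes all numbers integral.

If $\Gamma$ is satisfiable, select in every slot the item given by a fixed satisfying assignment. This set has $T$ items, and it satisfies $\nu_S(R)=W$ and $c(S)\le1$ for all $R$ and $c$. This proves (2).

For (3), suppose that a feasible set has at least $T/(1+\varepsilon)$ items. Then it has a subset $S$ of exactly $U$ items, which is also feasible. Some $R\in\mathcal R$ has $\nu_S(R)\ge W$. For this $R$, the constraints (4.1) imply all basic inequalities. Hence $\mathrm{val}(\Gamma)\ge U/T\ge1/(1+\varepsilon)$.

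For (1), each coefficient in (4.1) is at most $1+1/W$, so the width is at least $(W^2+1)/(W+1)\ge W-1$. Also, $M\le17kT^4(1+\varepsilon)^W$, which gives
$$\frac{\ln(CM)}{\ln(1+\varepsilon)}\le W+\frac{\ln(17Ck^5W^8)}{\ln(1+\varepsilon)}.$$
The right-hand side is at most $(W-1)/(1-\gamma)$ for a sufficiently large $W$, computable from $k$ and $\varepsilon$. ∎

*Proof of Theorem 1.4.* Given a 2-CSP, apply Lemma 4.3 with $\varepsilon=1/k$. An unsatisfiable instance has value at most $1-1/k<1/(1+\varepsilon)$. So a $(1+\varepsilon)$-approximation in time $f(M,\varepsilon)N^{O(1)}$ decides satisfiability in FPT time, which implies FPT = W[1].

Now fix $\varepsilon$ and assume PIH with constant $\eta$. Choose a constant $s\in\mathbb N$ with $(1-\eta)^s<1/(1+\varepsilon)$. Given a 2-CSP $\Gamma$, form the CSP whose clauses are the conjunctions of all $s$-tuples of clauses of $\Gamma$. If some conjunction has no satisfying assignment, then $\Gamma$ is unsatisfiable and we reject. Otherwise, the new CSP has polynomial size, parameter at most $k+k^s$, and value $\mathrm{val}(\Gamma)^s$. By Lemma 4.3, a $(1+\varepsilon)$-approximation in time $f(M)N^{O(1)}$ would contradict PIH. ∎
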